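# Inference in high-dimensional canonical correlation analysis with arbitrary noise distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies canonical correlation analysis (CCA) when the dimensions of two data sets are each a fixed fraction of the sample size. The signal is i.i.d. with more than four moments. The two noise matrices are independent of it and of each other, and one has exchangeable columns; their distributions are otherwise arbitrary. We show that Gaussian noise is least favorable for linearly invariant tests: a permutation test attains the Gaussian power envelope, up to any prescribed error, for all noise distributions at once. This includes the case where the two dimensions together exceed the sample size. Above the Gaussian detection threshold, we construct jointly asymptotically normal estimators of the canonical correlation and of the angles between our estimated canonical variables and the true ones. They yield confidence intervals when the signal has Gaussian fourth moments. On Gaussian data, the correlation and the variables are estimated as precisely as by classical CCA.

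## 1 Introduction

### 1.1 Background

CCA, due to Hotelling (1936), looks for a linear combination of the variables in one data set that is as correlated as possible with a linear combination of those in another. A user needs three things from it: a test of whether the data sets share anything, an estimate of the correlation with a standard error, and a measure of how accurate the estimated combinations are.

For Gaussian data these questions have precise answers even in high dimensions. Let there be $K$ and $M$ variables and $S$ observations, with $S/K\to\tau_K$, $S/M\to\tau_M$, and one nonzero population canonical correlation $\rho$. Put

$$\rho_c^2=\frac1{\sqrt{(\tau_K-1)(\tau_M-1)}}.\tag{1}$$

For $\tau_K^{-1}+\tau_M^{-1}<1$, Bao et al. (2019) showed that the largest sample canonical correlation separates from the others exactly when $\rho>\rho_c$. Johnstone and Onatski (2020) found the best power attainable from the sample canonical correlations when $\rho<\rho_c$. Bykhovskaya and Gorin (2023), henceforth BG, computed the angles between the sample and true canonical variables when $\rho>\rho_c$, and proved a central limit theorem for them. BG leave open the second-order theory for non-Gaussian data, and whether anything can be learned when $K+M>S$.

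Extensions such as Yang (2022) and Ma and Yang (2023) build the noise from independent coordinates subject to moment conditions. BG also give first-order formulas for general noise, provided that the sample correlation of interest is separated from those produced by the noise. Data with dummy variables, heavy tails, or nonlinear features need not satisfy either condition. Such noise can by itself produce many sample canonical correlations equal to one.

### 1.2 CCA with arbitrary noise

We ask how much of the Gaussian theory can be recovered, by a suitable method, without any knowledge of the noise distribution. We keep the signal-and-noise structure of BG. The signal is i.i.d. with more than four moments, the signal and the two noise matrices are independent, and one noise matrix has exchangeable columns. We impose no moment, leverage, or incoherence conditions on the noise.

The method starts from the projections onto the row spaces of the two data matrices. We delete their diagonals, clip their large entries, and multiply the results.

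Theorem 2.2 shows that a permutation test built from this product attains the Gaussian power envelope, up to any prescribed error, for every noise distribution. This determines the exact worst-case power of tests that are invariant under linear transformations of each data set. The theorem covers all $\tau_K,\tau_M>1$ and so answers the question of BG about $K+M>S$.

For $\rho>\rho_c$, Theorem 2.3 gives the exact angles between our estimated canonical variables and the true ones. Theorem 2.4 is a joint central limit theorem for estimators of $\rho$ and of both angles. The noise enters the answers through six numbers that can be computed from the data. If the signal has Gaussian fourth moments, as BG also assume, we obtain confidence intervals for all three quantities.

### 1.3 Other related literature

**1.3.1 CCA vs. nonparametric testing.** Chernoff and Savage (1958) showed that a distribution-free test can match the Gaussian-optimal test on Gaussian data and do at least as well otherwise. Hallin and Paindaveine (2008) proved such a result for independence testing in fixed dimension. Perry et al. (2018) showed that Gaussian noise is the hardest for spiked Wigner matrices, using an entrywise transformation. Theorem 2.2 is in the same spirit.

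**1.3.2 CCA vs. instrumental variables.** Deleting the diagonal of a projection is a standard way to remove bias with many instruments (Angrist et al., 1999; Hausman et al., 2012). We borrow this device and apply it to both data sets. The resulting eigenvalue problem has size $S$ and is not symmetric.

**1.3.3 CCA vs. non-backtracking matrices.** For categorical data, the product of the two diagonal-free projections is a weighted non-backtracking matrix. Spectra of such matrices on sparse random graphs were studied by Bordenave et al. (2018) and Stephan and Massoulié (2022). Bordenave et al. (2020) treated a sparse matrix multiplied by a random permutation. Our matrices may be dense, with entries of both signs, and we need traces of their resolvents to within $o(\sqrt S)$.

We use the characteristic polynomial, following Bordenave et al. (2022), together with the adjugate matrix. Our bounds on graph sums follow Mingo and Speicher (2012), and the fixed-order computations are close to Au et al. (2021). The likelihood ratio is identified by the conditioning argument of Janson (1995); see also Banerjee and Ma (2022).

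### 1.4 Outline of the paper

Section 2 states the results for one signal. Section 3 adds further signals and an observed outcome. Section 4 gives examples and Section 5 concludes. The appendices contain the proofs.

## 2 Basic framework

### 2.1 Population setting

We observe real matrices $\mathbf U$ and $\mathbf V$, each with $S$ columns.

**Assumption 1.** The row space of $\mathbf U$ is spanned by a vector $x\in\mathbb R^S$ and the rows of a noise matrix $\widetilde{\mathbf U}$. The row space of $\mathbf V$ is spanned by $y\in\mathbb R^S$ and the rows of $\widetilde{\mathbf V}$. In addition:

1. The pairs $(x_i,y_i)$ are i.i.d. with zero means, unit variances, correlation $\rho\in[0,1)$, and bounded moments of order $4+\delta$ for some $\delta>0$.
2. $\widetilde{\mathbf U}$, $\widetilde{\mathbf V}$ and $(x,y)$ are independent, and the columns of $\widetilde{\mathbf V}$ are exchangeable.
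3. The ranks $K$ of $\mathbf U$ and $M$ of $\mathbf V$ satisfy $S/K\to\tau_K$ and $S/M\to\tau_M$ in probability, with $\tau_K,\tau_M\in(1,\infty)$.

All distributions may change with $S$. If $\rho$ changes, we require it to have a limit in $[0,1)$, and conditions such as $\rho>\rho_c$ refer to that limit. A signal with nonzero mean is handled by appending a row of ones to both data matrices.

The *Gaussian model* is the case of a Gaussian signal and noise matrices with $K-1$ and $M-1$ rows of i.i.d. $\mathcal N(0,1)$ entries. Up to a change of basis, it is the basic model of BG.

### 2.2 Sample setting

Let $P$ and $Q$ be the orthogonal projections onto the row spaces of $\mathbf U$ and $\mathbf V$. Fix a constant $c>0$ with $c^2\le\min\{(\tau_K-1)^{-1},(\tau_M-1)^{-1}\}$.

**Definition 2.1.** Put

$$O_u=\frac S{S-K}(P-\operatorname{diag}P),\qquad O_v=\frac S{S-M}(Q-\operatorname{diag}Q).$$

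Clip each entry of $O_u$ to $[-c,c]$, and then subtract from the off-diagonal entries their average. Call the result $A$. Obtain $B$ from $O_v$ in the same way.

To test against a correlation $\rho$, we use

$$\mathcal T=\sum_{k=1}^{k_*}\frac{\rho^{2k}}{2k\,\rho_c^{4k}}\operatorname{tr}(AB)^k.\tag{2}$$

The test rejects when $\mathcal T$ exceeds the $(1-\alpha)$-quantile of its values over all permutations of the columns of $\mathbf V$. Its level is at most $\alpha$, for every $S$, whenever the two row spaces are independent and the law of the second is permutation invariant.

For estimation, suppose that the eigenvalue of $AB$ of largest modulus is simple and equals $\hat\lambda^2$ with $\hat\lambda>0$. Choose nonzero real vectors $f,g$ with

$$Af=\hat\lambda g,\qquad Bg=\hat\lambda f.$$

The estimated canonical variables are $\hat x=Pf$ and $\hat y=Qg$. Let $\theta_x$ be the angle between $x$ and $\hat x$, and $\theta_y$ the angle between $y$ and $\hat y$. We estimate $\rho$, $\cos^2\theta_x$ and $\cos^2\theta_y$ by

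$$\hat\rho=\frac{\hat\lambda}t,\qquad \hat\gamma_x=\frac{\hat\lambda\langle f,g\rangle}{t^2\|\hat x\|^2},\qquad \hat\gamma_y=\frac{\hat\lambda\langle f,g\rangle}{t^2\|\hat y\|^2},\qquad\text{where } t=\frac{S\operatorname{tr}[(I-P)(I-Q)]}{(S-K)(S-M)}.\tag{3}$$

### 2.3 Results

Let $\Phi$ be the standard normal distribution function and $z_p=\Phi^{-1}(p)$. For $\rho<\rho_c$ define

$$\mathrm{PE}(\rho)=\Phi(s-z_{1-\alpha}),\qquad s=\sqrt{-\tfrac12\log\left(1-\rho^4/\rho_c^4\right)}.\tag{4}$$

For $\rho\ge\rho_c$ put $\mathrm{PE}(\rho)=1$.

**Theorem 2.2.** *Fix $\alpha,\rho\in(0,1)$ and $\tau_K,\tau_M>1$.*

1. *For each $\varepsilon>0$ there are $c$ and $k_*$, depending only on $\varepsilon,\alpha,\rho,\tau_K,\tau_M$, such that the permutation test based on (2) satisfies*
$$\liminf_{S\to\infty}\mathbb P(\text{reject})\ge\mathrm{PE}(\rho)-\varepsilon$$
*for all data obeying Assumption 1 with correlation $\rho$.*
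2. *In the Gaussian model, no sequence of level-$\alpha$ tests of zero correlation that depend only on $(P,Q)$ has limiting power above $\mathrm{PE}(\rho)$.*

For $\tau_K^{-1}+\tau_M^{-1}<1$, part 2 is due to Johnstone and Onatski (2020), in another parametrization. We give a proof that covers all ratios.

The estimation results involve the statistics

$$\omega_u=\frac1S\sum_{i=1}^S\frac{(1-P_{ii})^2}{(1-K/S)^2},\qquad\beta_u=\frac{\|A\|_F^2}S,\qquad\chi_u=\frac{\|O_u-A\|_F^2}S,\tag{5}$$

and their counterparts $\omega_v,\beta_v,\chi_v$. Write $q=\rho^2$ and define

$$m_u=\omega_v-q,\qquad\nu_u=\beta_um_u+q\chi_u,\qquad\mathfrak t_x=\frac1{\tau_Kq}\left(m_u+\frac{q\nu_v+\beta_v\nu_u}{q^2-\beta_u\beta_v}\right).\tag{6}$$

Exchanging the two data sets defines $m_v$, $\nu_v$ and $\mathfrak t_y$.

**Theorem 2.3.** *Suppose that Assumption 1 holds.*

1. *If $\rho>\rho_c$, the estimators (3) are well defined with probability tending to one, and*
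$$\hat\rho-\rho\to0,\qquad\tan^2\theta_x-\mathfrak t_x\to0,\qquad\tan^2\theta_y-\mathfrak t_y\to0$$
*in probability. All other eigenvalues of $AB$ have modulus at most $\rho_c^2+o_P(1)$.*
2. *If $\rho\le\rho_c$, all eigenvalues of $AB$ have modulus at most $\rho_c^2+o_P(1)$.*

Next we describe the fluctuations. Let $\xi_u,\xi_v$ be independent of each other and of the signal, with mean one and second moments $\omega_u,\omega_v$. Treating (5) as constants, put

$$\sigma_0^2=\mathbb E\left(\xi_u\xi_v(x_1y_1-\rho)-\tfrac\rho2\xi_u(x_1^2-1)-\tfrac\rho2\xi_v(y_1^2-1)\right)^2,$$

$$\sigma^2=\sigma_0^2+\frac1{2q}\left(\sum_{j\in\{u,v\}}\bigl(\beta_jm_j^2+\chi_jq(2m_j+q)\bigr)+\frac{2q\nu_u\nu_v+\beta_v\nu_u^2+\beta_u\nu_v^2}{q^2-\beta_u\beta_v}\right).\tag{7}$$

**Theorem 2.4.** *Suppose that Assumption 1 holds and $\rho>\rho_c$. Suppose also that the fourth moments of $(x_1,y_1)$ converge and that the six statistics (5) converge in probability to constants. Then*

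$$Z=\sqrt S\left(\hat\rho-\rho,\ \log\frac{\hat\gamma_x}{\cos^2\theta_x},\ \log\frac{\hat\gamma_y}{\cos^2\theta_y}\right)\xrightarrow{d}\mathcal N(0,\Sigma).$$

*The matrix $\Sigma$ depends only on these limits and on $\rho,\tau_K,\tau_M$, and $\Sigma_{11}=\lim\sigma^2$.*

Following BG, call the signal *fourth-moment Gaussian* if its joint fourth moments are those of a Gaussian pair with the same covariance. In that case

$$\sigma_0^2=\omega_u\omega_v(1+q)-\tfrac32q(\omega_u+\omega_v)+q^2.$$

Let $\hat\sigma^2$ be (7) with this expression for $\sigma_0^2$ and with $q=\hat\rho^2$.

For the angles we use simulation. Permute the columns of $\mathbf V$ at random. Append to $\mathbf U$ and to the permuted $\mathbf V$ a new Gaussian signal with correlation $\hat\rho$. This signal is known, so the analogue $Z^*$ of $Z$ can be computed. Let $z_p^*$ be the $p$-quantile of its second coordinate, given the data.

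**Corollary 2.5.** *Suppose that Assumption 1 holds, $\rho>\rho_c$, and the signal is fourth-moment Gaussian. Then the intervals*

$$\hat\rho\pm\frac{z_{1-\alpha/2}\,\hat\sigma}{\sqrt S}\qquad\text{and}\qquad\left[\hat\gamma_xe^{-z^*_{1-\alpha/2}/\sqrt S},\ \hat\gamma_xe^{-z^*_{\alpha/2}/\sqrt S}\right]$$

*cover $\rho$ and $\cos^2\theta_x$, respectively, with probability tending to $1-\alpha$. The same holds for $\theta_y$. The statistics (5) need not converge.*

### 2.4 Discussion and implications

The reason that Gaussian noise is extremal is the inequality

$$\sum_{i\ne j}P_{ij}^2=K-\sum_iP_{ii}^2\le K(1-K/S).\tag{8}$$

It holds for every projection of rank $K$, and Gaussian data make it an asymptotic equality. Non-Gaussian noise disrupts CCA through the diagonal of $P$ and a bounded number of large entries in each row. The signal is a rank-one term spread over all $S^2$ entries, so it survives when these few entries are altered.

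One need not know in advance that $\rho>\rho_c$. Fix $\varepsilon>0$, report the interval for $\rho$ from Corollary 2.5 if $\hat\rho$ is defined and exceeds $\rho_c+\varepsilon$, and report $[0,\rho_c+2\varepsilon]$ otherwise. By Theorem 2.3, for a fourth-moment Gaussian signal this rule has asymptotic coverage at least $1-\alpha$ at every $\rho\in[0,1)$.

The optimality claim has two limits. First, it concerns detection only: with unequal leverages $P_{ii}$, the angles and $\sigma^2$ can exceed their Gaussian values. Second, it concerns tests based on the row spaces. If the covariance matrix within each data set is known, a lower threshold is attainable (Du et al., 2026).

## 3 General framework

### 3.1 Multiple signals

**Assumption 2.** Assumption 1 holds with $x,y$ replaced by a fixed number of vectors $x^1,\dots,x^\ell$ and $y^1,\dots,y^\ell$. The $2\ell$ signal variables are jointly i.i.d. across observations and have unit variances. The only nonzero correlations are $\rho_j$ between $x^j$ and $y^j$, where $1>\rho_1\ge\dots\ge\rho_\ell\ge0$.

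**Theorem 3.1.** *Suppose that Assumption 2 holds. For all small $\varepsilon>0$, with probability tending to one, the number of eigenvalues of $AB$ of modulus above $\rho_c^2+\varepsilon$ equals the number of $\rho_j>\rho_c$. If $\rho_j>\rho_c$ differs from the other correlations, the estimators built from the $j$th largest eigenvalue in modulus satisfy the three limits in Theorem 2.3. They also satisfy Theorem 2.4 and Corollary 2.5, under the conditions stated there applied to $(x^j,y^j)$.*

### 3.2 An observed outcome

Canonical variables are often used to explain a third variable. Although $\hat x$ is inconsistent, the covariance of $x$ with an outcome can be estimated at the parametric rate.

**Theorem 3.2.** *In the setting of Theorem 2.4, let $\psi\in\mathbb R^S$ be observed. Suppose that the triples $(x_i,y_i,\psi_i)$ are i.i.d., centered and independent of the noise, with bounded moments of order $4+\delta$ and convergent moments up to order four. Fix the sign of $(f,g)$ by $\langle x,\hat x\rangle>0$. Then*

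$$\sqrt S\left(\frac{\hat\lambda^{1/2}\langle\psi,g\rangle}{\sqrt{S\langle f,g\rangle}}-\mathbb E\psi_1x_1\right)$$

*converges to a centered normal law.*

## 4 Illustrations

### 4.1 Gaussian noise

Put $a=\tau_K-1$ and $b=\tau_M-1$. In the Gaussian model the leverages are asymptotically equal and the off-diagonal entries of $P,Q$ tend to zero uniformly. Hence $\omega_u,\omega_v\to1$, $\chi_u,\chi_v\to0$, $\beta_u\to1/a$ and $\beta_v\to1/b$. Formulas (6) and (7) become

$$\mathfrak t_x=\frac{a(1-q)(bq+1)}{(a+1)(abq^2-1)},\qquad\sigma^2=\frac{q(1-q)^2(2abq+a+b)}{2(abq^2-1)}.$$

The first gives the angle that BG found for classical CCA. The second is the variance of the estimator of $\rho$ obtained by inverting their formula for the largest sample canonical correlation. So the new procedure loses no precision on Gaussian data.

### 4.2 Dummy variables

Let the noise rows be indicators of single observations, chosen uniformly without replacement and independently for the two data sets. About $KM/S$ observations are chosen twice, and each produces a sample canonical correlation equal to one. The leading output of classical CCA is therefore uninformative. Our results apply with $\beta_j,\chi_j\to0$, $\omega_u\to1+1/a$ and $\omega_v\to1+1/b$.

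### 4.3 More variables than observations

If $\tau_K^{-1}+\tau_M^{-1}\ge1$, then $\rho_c\ge1$ and $\alpha<\mathrm{PE}(\rho)<1$ for every $\rho\in(0,1)$. In the Gaussian model, rotation invariance makes the sample canonical correlations sufficient for $(P,Q)$. By Theorem 2.2 they carry information about $\rho$, but never enough for consistent detection. For $\rho=0.9$ and $\alpha=0.05$, the best power is about $0.18$ when $K=M=0.5S$ and $0.11$ when $K=M=0.6S$.

## 5 Conclusion

Under Assumption 1, the Gaussian power envelope and root-$S$ estimation above the Gaussian threshold are available for every noise distribution. Both come from a small change to the two projections on which CCA is based.

Several questions remain. We have not constructed an estimator of the fourth moments of the signal, which would extend Corollary 2.5 to all signals in Assumption 1. Our central limit theorem concerns the modified procedure, not Hotelling's estimator. Finally, the assumption excludes a volatility factor shared by signal and noise, as well as general serial dependence in both noise matrices.

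## Appendix A. The master inequality

Let $\Pi$ be a uniformly random permutation matrix. A *u-matrix* is a deterministic real $S\times S$ matrix. A *v-matrix* has the form $\Pi Y\Pi^{\mathsf T}$ with $Y$ deterministic and real. In both cases the operator norm is bounded uniformly in $S$, and constants $C$ may depend on these bounds. Throughout this appendix, $A$ is a u-matrix and $B$ is a v-matrix, both symmetric with zero diagonal.

### A.1 Graph sums

Let $G$ be a multigraph on $d$ vertices, with loops allowed, whose edges $e=(e^-,e^+)$ carry matrices $Z^e$. For $\mathbf i\in\{1,\dots,S\}^d$ put

$$G(\mathbf i)=\prod_eZ^e_{i_{e^-}i_{e^+}},\qquad\operatorname{val}(G)=S^{-d/2}\sum_{\mathbf i}G(\mathbf i).$$

The value is multiplicative over components. Let $\operatorname{inj}(G)$ be the same expression with the sum restricted to distinct indices.

**Lemma A.1.** *Let $G$ be connected. If $d=1$, then $|\operatorname{val}(G)|\le\sqrt S\prod_e\|Z^e\|$. If $d\ge2$ and $l$ vertices are each adjacent to at least two other vertices, then $|\operatorname{val}(G)|\le S^{-l/6}\prod_e\|Z^e\|$.*

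*Proof.* The first claim is immediate. For the second, order the vertices and call a vertex inner if it has both an earlier and a later neighbor. A random order makes each of the $l$ vertices inner with probability at least $1/3$. Fix an order with at least $l/3$ inner vertices.

Attach a copy of $\mathbb R^S$ to each non-loop edge. A vertex with $j$ edges to earlier vertices and $j'$ edges to later ones acts as

$$\sum_iw_i\,\mathbf e_i^{\otimes j'}(\mathbf e_i^{\otimes j})^{\mathsf T},$$

where $w_i$ is the product of its loop entries. This operator has norm at most $\max|w_i|$ at an inner vertex and at most $\sqrt S\max|w_i|$ at any other. The sum $\sum_{\mathbf i}G(\mathbf i)$ is a composition of these operators and the edge matrices, each tensored with identities. ∎

Möbius inversion on set partitions gives

$$\operatorname{inj}(G)=\sum_\pi\mu(\pi)\operatorname{val}(G^\pi),\qquad\mu(\pi)=\prod_{b\in\pi}(-1)^{|b|-1}(|b|-1)!.\tag{9}$$

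Here $G^\pi$ is $G$ with the vertices of each block chained together by *auxiliary* edges carrying $I$. Note that $\sum_\pi|\mu(\pi)|=d!$. If $G_u$ and $G_v$ have the same vertices and carry u-matrices and v-matrices, respectively, then averaging over $\Pi$ gives

$$\mathbb E\sum_{\mathbf i\text{ distinct}}G_u(\mathbf i)G_v(\mathbf i)=\frac{S^d(S-d)!}{S!}\operatorname{inj}(G_u)\operatorname{inj}(G_v).\tag{10}$$

The prefactor tends to one if $d=o(\sqrt S)$. Call a one-vertex component of either graph a *singleton*. Call the pair *thin* if all components of both graphs have at most two vertices.

**Lemma A.2.** *Fix $G_u,G_v$ with $n_1$ singletons in total, and delete the diagonals of the matrices on non-loop edges. Then (10) equals $\operatorname{val}(G_u)\operatorname{val}(G_v)+o(S^{n_1/2})$. It is $O(S^{n_1/2})$, and it is $o(S^{n_1/2})$ unless the pair is thin.*

*Proof.* By Lemma A.1, components with one, two, and more vertices have values $O(\sqrt S)$, $O(1)$, and $o(1)$. For a nontrivial $\pi$ in (9), consider a component containing an auxiliary edge. It has at least three vertices, or merges two singletons, or vanishes because of a zero diagonal. In each case the term is of lower order. ∎

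### A.2 Products of fixed length

A moment of traces of alternating products is a sum over closed walks. Grouping the terms by which indices coincide gives finitely many sums of the form (10). In a thin pair, the union of the two graphs consists of paths and cycles along which the types u and v alternate. An alternating walk on it cannot change direction without taking a loop.

**Lemma A.3.** *Put $a_p=S^{-1}\sum_{i,j}A_{ij}^p$ and $b_p=S^{-1}\sum_{i,j}B_{ij}^p$. The joint cumulant of $\operatorname{tr}(AB)^{k_1},\dots,\operatorname{tr}(AB)^{k_j}$ equals*

$$\sum_{d\,\mid\,k_1,\dots,k_j}(2d)^{j-1}(a_pb_p)^d+o(1),\qquad p=\frac{k_1+\dots+k_j}d.$$

*Proof.* There are no loops, so only thin pairs without singletons contribute. Each walk winds around a cycle, and two walks use either the same cycle or disjoint ones. Values multiply over cycles, so the cumulant collects the terms in which all walks share one cycle. If that cycle has $2d$ vertices, each of its edges is covered $p$ times. Each walk after the first has $2d$ possible starting points. ∎

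A *path matrix* of length $k\ge1$ is a product $W=DZ_1\cdots Z_kD'$ of the following form. The $Z_i$ have zero diagonals and alternating types. The matrices $D$ and $D'$ are diagonal, with types opposite to those of $Z_1$ and $Z_k$, respectively. The *shape* of $W$ is the sequence of types of the $Z_i$. A path matrix of length zero is a product $DD'$ of a diagonal u-matrix and a diagonal v-matrix. Write $(X,Y)_S=S^{-1}\operatorname{tr}X^{\mathsf T}Y$.

**Lemma A.4.** *Let $X$ be a u-matrix, $Y$ a v-matrix, and $W,\bar W$ path matrices of fixed lengths.*

*(a) $\operatorname{tr}XY(AB)^k=o_P(\sqrt S)$ for each fixed $k\ge1$. This also holds for $k=0$ if $X$ or $Y$ has zero diagonal.*

*(b) If $W$ has positive length, then $\sum_iW_{ii}^2=o_P(S)$. If its shape begins and ends with v and $X$ has nonnegative entries, then $\sum_{i,j}X_{ij}W_{ij}^2=o_P(S)$. The same holds with the types exchanged.*

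*(c) If the shapes differ, then $(W,\bar W)_S=o_P(1)$. If they agree, then*

$$(W,\bar W)_S=(D,\bar D)_S\,(D',\bar D')_S\prod_i(Z_i,\bar Z_i)_S+o_P(1).$$

*Proof.* (a) The second moment involves two closed walks. In each walk, only the two consecutive steps $X$ and $Y$ can be loops, and some step is not a loop. A walk meets at most one singleton, since otherwise it would stand at a vertex with no edge to any other vertex. Hence $n_1\le2$.

A term of order $S$ would need a thin pair in which some walk meets a singleton and so lies on a path. A closed walk on a path must reverse direction twice. Two consecutive loops allow at most one reversal, so there is no such term.

(b) We may drop the bounded factors $D,D'$. The expectation then involves two walks with common endpoints. Every other vertex has non-loop edges of both types, so $n_1\le1$ and the expectation is $O(\sqrt S)$.

(c) If both lengths are zero, this is the law of large numbers for a random permutation. If exactly one is zero, it follows from (b).

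Otherwise, write $\operatorname{tr}W^{\mathsf T}\bar W$ as a cyclically alternating product. At an end where the two shapes have the same type, the diagonal factors merge into one factor of the opposite type. At an end where the types differ, they commute and are absorbed by their zero-diagonal neighbors. If fewer than two diagonal factors remain, the second moment of the trace is $O(S)$.

Suppose two remain, and consider the $j$th moment for $j=1,2$. A term of order $S^j$ needs a thin pair with $2j$ singletons. Each walk then lies on its own path, with its two loops at the two ends, and runs once in each direction. This forces the shapes to agree and determines the pair of graphs. Lemma A.2 gives the stated product for $j=1$ and its square for $j=2$. ∎

### A.3 Products of growing length

Write

$$\det(I-zAB)=\sum_ke_kz^k,\qquad\operatorname{adj}(I-zAB)=\sum_kN_kz^k.$$

Call a u-matrix $X$ and a v-matrix $Y$ *admissible* if one of them has zero diagonal or both have zero trace.

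**Theorem A.5 (master inequality).** *Suppose that $\|A\|_F^2,\|B\|_F^2\le S$ and that all entries of $A$ and $B$ have modulus at most one. For admissible $X,Y$, all large $S$, and all $k\le k_0=\lceil\log^2S\rceil$,*

$$\mathbb Ee_k^2\le C(k+1)^C,\qquad\mathbb E\|N_k\|_F^2+\mathbb E(\operatorname{tr}XYN_k)^2\le C(k+1)^CS.$$

The advantage over powers of $AB$ is that a minor uses each row and column only once. The graphs that arise therefore have bounded degree.

*Proof.* **Step 1: minors.** Put

$$\mathbb A=\begin{pmatrix}A&I&X&0\\0&A&0&X\end{pmatrix},\qquad\mathbb B=\begin{pmatrix}B&I&Y^{\mathsf T}&0\\0&B&0&Y^{\mathsf T}\end{pmatrix}.$$

Each of the three quantities equals $\sum\det\mathbb A_{\mathcal I\mathcal J}\det\mathbb B_{\mathcal I\mathcal J}$, where the sum is over row sets $\mathcal I$ and column sets $\mathcal J$ with the following numbers of indices in each block.

| Quantity | Rows | Columns | Factors other than $A$ in each term of $\det\mathbb A_{\mathcal I\mathcal J}$ |
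|---|---|---|---|
| $e_k^2$ | $k,\,k$ | $k,\,k,\,0,\,0$ | none |
| $\lVert N_k\rVert_F^2$ | $k+1,\,k$ | $k,\,k+1,\,0,\,0$ | one entry of $I$ |
| $(\operatorname{tr}XYN_k)^2$ | $k+1,\,k+1$ | $k,\,k,\,1,\,1$ | two entries of $X$ |

The first and third cases follow from the Cauchy–Binet formula, since the coefficient of $hz^k$ in $\det(I-zAB-hXY)$ is $-\operatorname{tr}XYN_k$. For the second, take the coefficient of $hz^kw^k$ in

$$\det\left[I-\begin{pmatrix}A&I\\0&A\end{pmatrix}\begin{pmatrix}zB&0\\hI&wB\end{pmatrix}\right]=\det\bigl[(I-zAB)(I-wAB)^{\mathsf T}-hI\bigr].$$

This identity follows by taking a Schur complement.

**Step 2: averaging.** Each index $i\le S$ owns six *slots*, one for each block row and each block column. Describe $(\mathcal I,\mathcal J)$ by a list of $m\le4k+4$ distinct indices $\mathbf i$ and their *patterns* $\mathbf s=(s_1,\dots,s_m)$, which are the nonempty sets of slots in use.

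Up to sign, $\det\mathbb A_{\mathcal I\mathcal J}$ is the Pfaffian of the submatrix of

$$\begin{pmatrix}0&\mathbb A\\-\mathbb A^{\mathsf T}&0\end{pmatrix}$$

on these slots, listed in the order of $\mathbf i$. The sign is the same for $\mathbb B$, so it cancels.

Let $F_u(\mathbf s)$ be $S^{-m/2}$ times the sum of this Pfaffian over distinct indices, and define $F_v(\mathbf s)$ likewise. By (10), the expectation we want is

$$\sum_m\frac{1+o(1)}{m!}\sum_{\mathbf s}F_u(\mathbf s)F_v(\mathbf s),\tag{11}$$

where $\mathbf s$ runs over the lists with the prescribed counts. We will show that

$$\Bigl(\sum_{\mathbf s}F_u(\mathbf s)^2\Bigr)^{1/2}\le C(m+1)^C\sqrt{m!}\,L_u.\tag{12}$$

Here $L_u=1$ in the first case and $L_u=\sqrt S$ in the second. In the third, $L_u=1$ if $X$ has zero diagonal, $L_u=\sqrt S$ if $X$ has zero trace, and $L_u=S$ in general. The same bound holds for $F_v$, and the theorem then follows from (11) by the Cauchy–Schwarz inequality.

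Expand the Pfaffian over pairings of slots and apply (9). Each term is a graph on $m$ vertices, and each vertex meets between one and six non-auxiliary edges. At most two non-auxiliary edges carry a matrix other than $A$; call them *marked*.

Call a component *regular* if it has two vertices and all its edges carry $A$. Let $\mathcal D$ be the union of the other components. For fixed $\mathbf s$ and $\mathcal D$, the sign of a pairing is a constant times the signs of its restrictions to $\mathcal D$ and to $\mathcal D^c$. Therefore

$$|F_u(\mathbf s)|\le\sum_{\mathcal D}|\Psi(\mathbf s_{\mathcal D})|\,|\Gamma(\mathbf s_{\mathcal D^c})|.\tag{13}$$

Here $\Gamma$ is the signed sum of the terms with only regular components. Similarly, $\Psi$ is the signed sum of the terms that have no regular component and contain the prescribed marked edges. Write $\|\Gamma_j\|$ and $\|\Psi_j\|$ for their $\ell^2$ norms over lists of $j$ patterns.

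**Step 3: regular components.** In a regular component, one pattern $s$ determines the other pattern and the pairing. The value is $\pm a_{|s|}$, where $|s|\le4$.

Exchanging two vertices with the same pattern of odd size reverses the sign of a pairing and preserves its value. So $\Gamma$ vanishes unless each odd pattern occurs at most once. Odd patterns thus contribute a bounded factor.

For even patterns we have $a_2,a_4\le1$. If pattern $s$ occurs $j_s$ times, there are at most $\prod_s\sqrt{j_s!}$ ways to match the vertices. There are $j!/\prod_sj_s!$ lists with these multiplicities, and only 15 patterns can occur. Hence

$$\|\Gamma_j\|^2\le C(j+1)^{15}j!.\tag{14}$$

**Step 4: other components.** Since $A$ has zero diagonal, a nonvanishing irregular component with at most two vertices contains a marked edge. Such components cover at most four vertices.

Those with two vertices have bounded values. A singleton has value $\sqrt S$ in the second case. In the third case it has value $S^{-1/2}\operatorname{tr}X$ or $S^{-1/2}\sum_iX_{ii}^2$. So these components together contribute at most $CL_u$.

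Now take a component with $d\ge3$ vertices, and let $l$ be as in Lemma A.1. Each of the other $d-l$ vertices has a unique neighbor, which is among these $l$. Unless all its slots are used by marked loops, it is joined to that neighbor by a non-auxiliary edge. Thus $d\le7l+2\le9l$, and the value of the component is at most $C^dS^{-d/54}$ in modulus.

On $d$ vertices there are at most $63^d$ lists of patterns and $(6d)^{3d}$ pairings. The Möbius weights total $d!$. Therefore

$$\|\Psi_d\|\le L_u(Cd)^{4d}S^{-\max(d-4,0)/54}.$$

For $d\ge5$ this gives $\binom md\|\Psi_d\|\le L_u(Cm^5S^{-1/270})^d$. Since $m=O(\log^2S)$, we get

$$\sum_d\binom md\|\Psi_d\|\le C(m+1)^4L_u.$$

Together with (13) and (14), this proves (12). ∎

**Proposition A.6.** *In the setting of Theorem A.5, suppose also that $\sum_{i,j}A_{ij}=0$. For each $\kappa<1$, each u-matrix $X$ and each v-matrix $Y$,*

$$\sum_{k\ge0}\kappa^k\|(AB)^k\|_F=O_P(\sqrt S),\qquad\sum_{k\ge1}\kappa^k|\operatorname{tr}XY(AB)^k|=o_P(\sqrt S).$$

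*Moreover, $\operatorname{tr}XY=S^{-1}\operatorname{tr}X\operatorname{tr}Y+O_P(\sqrt S)$.*

*Proof.* By Theorem A.5, the polynomials $\varphi(z)=\sum_{k\le k_0}e_kz^k$ are tight as holomorphic functions on the unit disc. Let $\varphi_\infty$ be a subsequential limit in law. Near zero,

$$\varphi_\infty(z)=\exp\Bigl(-\sum_{k\ge1}\zeta_kz^k/k\Bigr),$$

where $\zeta_k$ is the limit in law of $\operatorname{tr}(AB)^k$.

We have $a_1=0$ and $|a_p|,|b_p|\le1$ for $p\ge2$. Lemma A.3 and Fatou's lemma give $\mathbb E\zeta_k^2\le3k^2$. So the series converges almost surely in the whole disc, and $\varphi_\infty$ has no zeros there. Consequently, for any $\kappa'\in(\kappa,1)$,

$$\sup_{|z|\le\kappa'}|1/\varphi(z)|=O_P(1).$$

The recursion $N_k=ABN_{k-1}+e_kI$ gives

$$(I-zAB)\sum_{k<k_0}z^kN_k=\varphi(z)I-z^{k_0}N_{k_0}.$$

On $|z|\le\kappa'$ the last term has norm $O_P(S^{-10})$. Hence $I-zAB$ is invertible there with probability tending to one, and

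$$(I-zAB)^{-1}=\varphi(z)^{-1}\sum_{k<k_0}z^kN_k+O_P(S^{-9}).$$

By Theorem A.5, the Frobenius norm of this inverse is $O_P(\sqrt S)$ uniformly in $z$. So is its trace against $XY$ for admissible $X,Y$. Cauchy's estimates give the first claim. For admissible pairs they also give

$$\sup_k\kappa'^k|\operatorname{tr}XY(AB)^k|=O_P(\sqrt S).\tag{15}$$

For a general pair, write $X=\bar XI+X_0$ and $Y=\bar YI+Y_0$, where $\bar X,\bar Y$ are scalars and $X_0,Y_0$ have zero trace. For $k\ge1$,

$$\operatorname{tr}XY(AB)^k=\operatorname{tr}X_0Y_0(AB)^k+\bar Y\operatorname{tr}(XA)B(AB)^{k-1}+\bar X\operatorname{tr}A(BY_0)(AB)^{k-1}.$$

All three pairs on the right are admissible, so (15) holds for $X,Y$ over $k\ge1$. Combining this with Lemma A.4(a) gives the second claim. The last claim is (15) for $X_0,Y_0$ at $k=0$. ∎

## Appendix B. Asymptotic approximations

### B.1 Separating signal from noise

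Replace $\widetilde{\mathbf V}$ by $\widetilde{\mathbf V}\Pi^{\mathsf T}$, which has the same law, and condition on the original noise matrices. It suffices to prove the results for deterministic sequences of these matrices. Indeed, the convergences assumed in probability hold almost surely along subsequences, and bounded convergence or Fatou's lemma then removes the conditioning. Write $\mathbb E_s$ for expectation over the signal alone.

Let $\tilde P$ project onto the row space of $\widetilde{\mathbf U}$. Since $x^{\mathsf T}(I-\tilde P)x/S\to1-1/\tau_K$ in probability, we may take $K=\operatorname{rank}\tilde P+1$. Put

$$T_u=\frac S{S-K}(I-\tilde P)=D_u-\tilde O_u,\qquad p_u=T_ux,$$

where $D_u$ is diagonal and $\tilde O_u$ has zero diagonal. Obtain $\tilde A$ from $\tilde O_u$ as in Definition 2.1. Define $T_v,D_v,\tilde O_v,p_v,\tilde B$ similarly. Then

$$\operatorname{tr}T_u=S+O(1),\qquad\operatorname{tr}T_v=S+O(1),\qquad\operatorname{tr}T_uT_v=St+O(1).\tag{16}$$

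Each row of $\tilde O_u$ has a bounded number of entries of modulus at least $c/2$. So $\|\tilde A\|$ is bounded, and likewise $\|A\|$.

Clipping and centering are contractions in the Frobenius norm. By (8), $\|\tilde A\|_F^2/S\le(\tau_K-1)^{-1}+o(1)$, and the entries of $\tilde A$ are at most $c+o(1)$ in modulus. The analogous bounds hold for $\tilde B$. After rescaling, Proposition A.6 therefore holds for $\tilde A,\tilde B$ with any $\kappa<\rho_c^{-2}$. Its last claim gives $t\to1$ in probability.

Since $\|P-\tilde P\|_F=1$, the statistics (5) differ by $o(1)$ from their versions for the noise. The same is true of the numbers $a_p,b_p$ in Lemma A.3.

**Lemma B.1.** *We have*

$$A=\tilde A+\frac{p_up_u^{\mathsf T}}{\langle x,p_u\rangle}+\Delta_u,\qquad B=\tilde B+\frac{p_vp_v^{\mathsf T}}{\langle y,p_v\rangle}+\Delta_v,$$

*with $\|\Delta_u\|+\|\Delta_v\|=o_P(S^{-1/2})$. For each fixed $k$,*

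$$\operatorname{tr}(AB)^k=\operatorname{tr}(\tilde A\tilde B)^k+\rho^{2k}+o_P(1).\tag{17}$$

*Proof.* The rank-one matrix $\mathcal P=p_up_u^{\mathsf T}/\langle x,p_u\rangle$ equals $\frac S{S-K}(P-\tilde P)$, and $\langle x,p_u\rangle/S\to1$. By the Marcinkiewicz–Zygmund inequality, the entries of $p_u$ have bounded moments of order $4+\delta$. Hence $\max|\mathcal P_{ij}|=o_P(S^{-1/2})$.

Let $\mathcal S$ consist of the diagonal and the positions where $|\tilde O_{u,ij}|\ge c/2$. It has boundedly many positions in each row and column. With probability tending to one, no clipping occurs outside $\mathcal S$.

So before centering, the error is a matrix $\Delta_1$ supported on $\mathcal S$, with entries at most $2|\mathcal P_{ij}|$ in modulus. Thus

$$\|\Delta_1\|=o_P(S^{-1/2}),\qquad\|\Delta_1\|_F^2=O_P(S^{-1}).$$

Centering adds a multiple $\Delta_2$ of $\mathbf 1\mathbf 1^{\mathsf T}-I$. Its trace norm is $2|\mathbf 1^{\mathsf T}(\mathcal P+\Delta_1)\mathbf 1|/S$. This is $o_P(S^{-1/2})$, because $\langle\mathbf 1,p_u\rangle=O_P(\sqrt S)$. The first claim follows.

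For (17), expand the trace, using the same decomposition for $B$. The norm bounds dispose of the terms containing $\Delta_2$, two factors of the kind $\Delta_1$, or one such factor and a rank-one factor.

Any other term containing $\Delta_1$ has the form $\operatorname{tr}\Delta_1W$ with $W=\tilde B(\tilde A\tilde B)^{k-1}$, or its analogue for $B$. Its modulus is at most $\|\Delta_1\|_F(\sum_{\mathcal S}W_{ij}^2)^{1/2}$, which is $o_P(1)$ by Lemma A.4(b).

The remaining terms with a rank-one factor are, up to a factor $1+o_P(1)$, products of forms $S^{-1}\langle p_i,Wp_j\rangle$. Here $i,j\in\{u,v\}$, and $W$ is an alternating product of $\tilde A$ and $\tilde B$. Each form is within $o_P(1)$ of its expectation over the signal. By Lemma A.4(a), that expectation tends to zero unless $W$ is the empty product, in which case it tends to $\rho$. Only the term made entirely of rank-one factors survives. ∎

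### B.2 Proof of Theorem 2.2

**Part 1.** Put $s_*^2=\sum_{k\le k_*}(\rho/\rho_c)^{4k}/(2k)$. As $k_*\to\infty$, this tends to $s^2$ if $\rho<\rho_c$ and to infinity otherwise. Fix $k_*$ with $\Phi(s_*-z_{1-\alpha})>\mathrm{PE}(\rho)-\varepsilon$.

By (17), $\mathcal T=\widetilde{\mathcal T}+s_*^2+o_P(1)$, where $\widetilde{\mathcal T}$ is (2) computed from $\tilde A,\tilde B$. Apply Lemma A.3 to $\widetilde{\mathcal T}$, and also to the permutation distribution of $\mathcal T$ given the data. The two distributions have the same cumulants up to $o(1)$.

We have $a_1=0$, and $|a_pb_p|\le c^{2p-4}\rho_c^4+o(1)$ for $p\ge2$. So the variance is at most $s_*^2+O(c^2)+o(1)$, and each higher cumulant is $O(c^2)+o(1)$. The constants in $O(c^2)$ do not depend on the distribution of the data.

Suppose the conclusion failed for a sequence $c_j\to0$. For each $j$, choose an offending model and a sample size so large that the errors above, for the first $j$ cumulants, are below $1/j$. Along a subsequence, the method of moments shows that both distributions converge to one normal law, with some variance $v\le s_*^2$. The power then tends to

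$$\Phi\left(s_*^2/\sqrt v-z_{1-\alpha}\right)\ge\Phi(s_*-z_{1-\alpha}),$$

where the left side is read as $1$ if $v=0$. This is a contradiction.

**Part 2.** We may assume $\rho<\rho_c$. Let $P_j$ be the Gegenbauer polynomial of degree $j$ for the unit sphere of $\mathbb R^S$, normalized by $P_j(1)=1$. Let $d_j$ be the dimension of the space of spherical harmonics of degree $j$.

The directions of $x$ and $y$ have joint density $\sum_jl_jd_jP_j(\langle\cdot,\cdot\rangle)$ with respect to the uniform measure. A spherical harmonic of degree $j$ in $x/\|x\|$ is orthogonal to all polynomials in $x$ of lower degree. Mehler's formula therefore gives $|l_j|\le\rho^j$.

Given $x$, the first row space is uniform among the $K$-dimensional subspaces containing $x$, and similarly for the second. So the likelihood ratio $L$ of $(P,Q)$ is the average of this density over the unit spheres of the two row spaces. By the Funk–Hecke formula, its second moment under the null is

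$$\mathbb E_0L^2=\sum_jl_j^2\,d_j\,h_j(K)\,h_j(M).$$

Here $h_j(K)$ is the mean of $P_j(\vartheta)$, where $\vartheta$ is the inner product of two independent uniform unit vectors in $\mathbb R^K$. It vanishes for odd $j$.

Write $(\cdot)_k$ for the rising factorial. We have $\mathbb E\vartheta^{2i}=(1/2)_i/(K/2)_i$ and

$$P_{2k}(\vartheta)=\frac{(-1)^k(1/2)_k}{((S-1)/2)_k}\,{}_2F_1\left(-k,\,k+\tfrac S2-1;\,\tfrac12;\,\vartheta^2\right).$$

The Chu–Vandermonde identity gives

$$h_{2k}(K)=\frac{(1/2)_k\,((S-K)/2)_k}{(K/2)_k\,((S-1)/2)_k}.$$

Using $d_{2k}\le(S)_{2k}/(2k)!$, we obtain

$$\mathbb E_0L^2\le\sum_{k\ge0}\frac{(1/2)_k}{k!}\rho^{4k}\left(1+\frac{2k}{S-1}\right)^2\prod_{i=0}^{k-1}\frac{(S-K+2i)(S-M+2i)}{(M+2i)(K+2i)}.$$

Each factor in the product is at most $\max\{1,(S-K)(S-M)/(KM)\}$. Since $\rho<\min(1,\rho_c)$, dominated convergence gives

$$\limsup\mathbb E_0L^2\le(1-\rho^4/\rho_c^4)^{-1/2}=e^{s^2}.\tag{18}$$

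In the Gaussian model, $a_2b_2\to\rho_c^4$ and $a_p\to0$ for $p\ge3$. By Lemma A.3, the traces $\operatorname{tr}(AB)^k$ converge under the null to independent normal variables $\zeta_k$ with variances $2k\rho_c^{4k}$. By (17), the alternative shifts them by $\rho^{2k}$.

Take a joint subsequential limit $(L_\infty,\zeta)$ under the null. By uniform integrability, $\mathbb E[L_\infty\mid\zeta]$ is the likelihood ratio of this Gaussian shift. It has the form $e^{sN-s^2/2}$ with $N$ standard normal, so its second moment is $e^{s^2}$. By (18), $L_\infty$ must equal this conditional expectation. The Neyman–Pearson lemma now gives the bound (4). ∎

### B.3 Reduction to a $2\times2$ equation

From now on, $\oplus$ denotes a block-diagonal arrangement. Put $\mathbf p=p_u\oplus p_v$, which is a $2S\times2$ matrix, and $\Lambda=\langle x,p_u\rangle\oplus\langle y,p_v\rangle$. Define

$$J=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad R(\lambda)=(\lambda J-\tilde A\oplus\tilde B)^{-1},\qquad\hat R(\lambda)=\bigl(R(\lambda)^{-1}-\Delta_u\oplus\Delta_v\bigr)^{-1},$$

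$$\mathcal M(\lambda)=S^{-1}\bigl(\Lambda-\mathbf p^{\mathsf T}\hat R(\lambda)\mathbf p\bigr).$$

For a quadratic form $F$ in the signal, write $[F]=S^{-1}(F-\mathbb E_sF)$.

**Lemma B.2.** *Fix $\varepsilon>0$. With probability tending to one, $R$ and $\hat R$ exist on $|\lambda|\ge\rho_c+\varepsilon$. Uniformly there,*

$$\mathcal M(\lambda)=\begin{pmatrix}1&-\rho t/\lambda\\-\rho t/\lambda&1\end{pmatrix}+[\Lambda-\mathbf p^{\mathsf T}R\mathbf p]+o_P(S^{-1/2}),\tag{19}$$

$$S^{-1}(x\oplus y)^{\mathsf T}\hat R\mathbf p=\begin{pmatrix}0&\rho/\lambda\\\rho/\lambda&0\end{pmatrix}+[(x\oplus y)^{\mathsf T}R\mathbf p]+o_P(S^{-1/2}).\tag{20}$$

*The bracketed terms are $O_P(S^{-1/2})$, and both expansions may be differentiated in $\lambda$. Moreover, $\|R\mathbf p\|=O_P(\sqrt S)$ and $\|(\hat R-R)\mathbf p\|=o_P(\sqrt S)$.*

*Proof.* By Proposition A.6, the blocks of $R$ are given by the convergent series

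$$R_{21}=R_{12}^{\mathsf T}=\sum_{k\ge0}\lambda^{-2k-1}(\tilde A\tilde B)^k,\qquad R_{11}=\lambda^{-1}\tilde BR_{21},\qquad R_{22}=\lambda^{-1}R_{21}\tilde A.\tag{21}$$

In particular, $\|R\|_F=O_P(\sqrt S)$.

For $w,w'\in\{x,y\}$ and a matrix $W$ independent of the signal,

$$\mathbb E_s\|Ww\|^2=\|W\|_F^2,\qquad\operatorname{Var}_s(w^{\mathsf T}Ww')\le C\|W\|_F^2.\tag{22}$$

Applying (22) to each term of (21) bounds the brackets. It also shows that $R\mathbf p$ and $R(x\oplus y)$ have norms $O_P(\sqrt S)$.

Put $\Delta=\Delta_u\oplus\Delta_v$. By Lemma B.1, $\|R\Delta\|=o_P(1)$, so $\hat R$ exists. The identity $\hat R-R=R\Delta\hat R$ gives the last claim. It also shows that replacing $\hat R$ by $R$ changes the left sides of (19) and (20) by $o_P(S^{-1/2})$.

It remains to compute the expectations over the signal. By (21) they are series of traces $\operatorname{tr}XY(\tilde A\tilde B)^k$. For example,

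$$\mathbb E_s\,p_u^{\mathsf T}R_{11}p_u=\sum_k\lambda^{-2k-2}\operatorname{tr}T_u^2\tilde B(\tilde A\tilde B)^k,\qquad\mathbb E_s\,p_v^{\mathsf T}R_{21}p_u=\rho\sum_k\lambda^{-2k-1}\operatorname{tr}T_uT_v(\tilde A\tilde B)^k.$$

The terms with $k\ge1$ total $o_P(\sqrt S)$ by Proposition A.6. The terms with $k=0$ in the diagonal blocks are $o_P(\sqrt S)$ by Lemma A.4(a). The rest is given by (16). Cauchy's estimates justify differentiation. ∎

The same argument gives a truncation principle. Cut the series (21) after $k$ terms. The resulting errors in $R\mathbf p/\sqrt S$, in $\sqrt S$ times the brackets, and in their derivatives tend to zero in probability as first $S\to\infty$ and then $k\to\infty$.

### B.4 Proof of Theorem 2.3

By Lemma B.1 and the matrix determinant lemma, $\det(\lambda^2-AB)$ and $\det\mathcal M(\lambda)$ have the same zeros in $|\lambda|>\rho_c+\varepsilon$, with multiplicity. By (19),

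$$\det\mathcal M(\lambda)=1-\rho^2t^2/\lambda^2+O_P(S^{-1/2}).$$

If $\rho\le\rho_c$, there are no zeros. If $\rho>\rho_c+\varepsilon$, Rouché's theorem gives exactly two zeros $\pm\hat\lambda$, with $\hat\lambda=\rho t+O_P(S^{-1/2})$. They are simple, and they are real by symmetry under conjugation. This proves the claims about eigenvalues.

Let $\rho>\rho_c$, and let $w=(1,w_2)^{\mathsf T}$ be the null vector of $\mathcal M(\hat\lambda)$. Then $w_2=1+O_P(S^{-1/2})$, and we may normalize $(f,g)=\hat R(\hat\lambda)\mathbf pw$. Put

$$(f_0,g_0)=R(\rho)\,\mathbf p\,(1,1)^{\mathsf T}.$$

Lemma B.2 gives $\|f-f_0\|=o_P(\sqrt S)$. Define

$$E_u=\tilde O_u-\tilde A,\qquad r_u=D_vy-\rho x,\qquad\eta_u=\tilde Ar_u-\rho E_ux,$$

and define $E_v,r_v,\eta_v$ symmetrically. With $\eta=(\eta_u,\eta_v)$, multiplication by $R(\rho)^{-1}$ verifies that

$$\rho\,(f_0,g_0)=(D_vy,D_ux)+R(\rho)\eta.\tag{23}$$

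Hence the error $h=f_0-x$ satisfies

$$\rho h=r_u+\sum_{k\ge0}\left(\rho^{-2k-1}(\tilde B\tilde A)^k\eta_v+\rho^{-2k-2}\tilde B(\tilde A\tilde B)^k\eta_u\right).$$

Each summand is a combination of path matrices applied to $x$ and $y$. Their shapes are empty or begin with v, and different summands have different shapes. We can therefore evaluate inner products by truncation, (22), and Lemma A.4(c).

Up to $o_P(1)$, we have $\|r_u\|^2/S=m_u$ and $\langle r_u,x\rangle/S=0$. Hence $\|\eta_u\|^2/S=\nu_u$. Each further factor $\tilde A$ or $\tilde B$ multiplies the squared norm by $\beta_u$ or $\beta_v$. Summing the geometric series gives

$$\frac{\|h\|^2}S=\frac1q\left(m_u+\frac{q\nu_v+\beta_v\nu_u}{q^2-\beta_u\beta_v}\right)+o_P(1).$$

The same lemma shows that $\langle x,h\rangle$, $\langle p_u,h\rangle$, $\langle h,\tilde O_uh\rangle$ and $\langle h,(D_u-I)h\rangle$ are $o_P(S)$. Therefore

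$$\|Ph\|^2=\langle h,\tilde Ph\rangle+o_P(S)=\|h\|^2/\tau_K+o_P(S).$$

Finally, $\|\hat x-x-Ph\|=o_P(\sqrt S)$ and $\langle x,Ph\rangle=\langle x,h\rangle$. This gives $\tan^2\theta_x=\mathfrak t_x+o_P(1)$. The proof for $\theta_y$ is symmetric. ∎

## Appendix C. Gaussian fluctuations

### C.1 Proof of Theorem 2.4

**Step 1: linearization.** The equalities for normalized quantities in this step hold up to $o_P(S^{-1/2})$. Put

$$\phi_u=[\langle p_u,f_0-x\rangle],\qquad\phi_v=[\langle p_v,g_0-y\rangle].$$

By (19), the equation $\mathcal M(\hat\lambda)w=0$ becomes

$$\frac{\rho w_2}{\hat\rho}=1-\phi_u,\qquad\frac\rho{\hat\rho w_2}=1-\phi_v.$$

Hence

$$\hat\rho-\rho=\tfrac\rho2(\phi_u+\phi_v).\tag{24}$$

Since $\hat R'=-\hat RJ\hat R$, we have $w^{\mathsf T}\mathcal M'(\hat\lambda)w=2\langle f,g\rangle/S$. The derivative of (19), together with (20), gives

$$\frac{\hat\lambda\langle f,g\rangle}S=1-\phi_u+\rho[\langle f_0,g_0\rangle],\qquad\frac{t\langle x,f\rangle}S=1-\phi_u+[\langle x,f_0\rangle].$$

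Because $\langle x,\hat x\rangle=\langle x,f\rangle$, the norm of $\hat x$ cancels from $\hat\gamma_x/\cos^2\theta_x$. Thus

$$\log\frac{\hat\gamma_x}{\cos^2\theta_x}=\log\frac{\hat\lambda\langle f,g\rangle\|x\|^2}{t^2\langle x,f\rangle^2}=\phi_u+\bigl[\rho\langle f_0,g_0\rangle+\|x\|^2-2\langle x,f_0\rangle\bigr].\tag{25}$$

A symmetric formula holds for $\theta_y$.

**Step 2: covariances.** By the truncation principle we may work with finite series. Then (24) and (25) are combinations of forms $[w^{\mathsf T}Ww']$ with $w,w'\in\{x,y\}$. Each $W$ is a path matrix built from $D_u,D_v,\tilde O_u,\tilde O_v,\tilde A,\tilde B$.

By Lemma A.4(b) and (22), we may delete the diagonal of each $W$ of positive length. These forms are then uncorrelated with the forms of length zero. Their mutual covariances involve only $\rho$ and the traces $\operatorname{tr}W^{\mathsf T}\bar W$ and $\operatorname{tr}W\bar W$. The fourth moments of the signal enter only at length zero.

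Lemma A.4(c) expresses all these covariances through the following quantities and their v-analogues, given up to $o(1)$:

$$(D_u,I)_S=1,\quad(D_u,D_u)_S=\omega_u,\quad(\tilde A,\tilde A)_S=\beta_u,\quad(E_u,E_u)_S=\chi_u,\quad(\tilde O_u,\tilde O_u)_S=\frac{\tau_K}{\tau_K-1}-\omega_u.\tag{26}$$

So the covariances converge, and their limits depend only on the quantities named in the theorem.

**Step 3: normality.** Condition on $\Pi$ and put $\mathbf z_i=(x_i,y_i)^{\mathsf T}$. A linear combination of the truncated forms is $\sum_{i,j}\mathbf z_i^{\mathsf T}H_{ij}\mathbf z_j$, for a symmetric block matrix $H$ of bounded norm. After centering, it is the sum of the martingale differences

$$\mathbf z_i^{\mathsf T}H_{ii}\mathbf z_i-\mathbb E_s\,\mathbf z_i^{\mathsf T}H_{ii}\mathbf z_i+2\mathbf z_i^{\mathsf T}\sum_{j<i}H_{ij}\mathbf z_j.$$

These have bounded moments of order $2+\delta/2$. The triangular part of $H$ has norm $O(\log S)$. By (22), the sum of the conditional variances therefore has variance $O(S\log^4S)=o(S^2)$. The martingale central limit theorem applies, and removing the truncation gives $Z\to\mathcal N(0,\Sigma)$.

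**Step 4: the variance of $\hat\rho$.** Substituting (23) into (24) gives

$$\hat\rho-\rho=\bigl[x^{\mathsf T}D_uD_vy-\tfrac\rho2x^{\mathsf T}D_ux-\tfrac\rho2y^{\mathsf T}D_vy\bigr]+\frac1{2\rho}\bigl[\mathcal H_u+\mathcal H_v+\eta^{\mathsf T}R(\rho)\eta\bigr]+o_P(S^{-1/2}),$$

where

$$\mathcal H_u=r_u^{\mathsf T}\tilde O_ur_u-(D_vy)^{\mathsf T}E_u(D_vy)$$

and $\mathcal H_v$ is symmetric. Forms whose shapes differ, even after reversal, are asymptotically uncorrelated.

The first bracket contributes $\sigma_0^2$. Next, $\|r_u\|^2/S$ and $\langle r_u,D_vy\rangle/S$ both equal $m_u+o_P(1)$. Also $(\tilde O_u,\tilde O_u-2E_u)_S=\beta_u-\chi_u+o(1)$. So, up to $o_P(1)$,

$$S^{-1}\operatorname{Var}_s\mathcal H_u=2(\beta_u-\chi_u)m_u^2+2\chi_u\omega_v^2=2\beta_um_u^2+2\chi_uq(2m_u+q).\tag{27}$$

Finally, (21) and Lemma A.4(c) give, up to $o_P(1)$,

$$S^{-1}\operatorname{Var}_s\bigl(\eta^{\mathsf T}R(\rho)\eta\bigr)=\sum_{k\ge0}\left(\frac{\beta_u\beta_v}{q^2}\right)^k\left(\frac{4\nu_u\nu_v}q+\frac{2\beta_v\nu_u^2+2\beta_u\nu_v^2}{q^2}\right).$$

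Adding these contributions yields (7). ∎

### C.2 Proof of Corollary 2.5

After the conditioning in Section B.1, the noise versions of (5) are deterministic and bounded. By passing to subsequences, we may assume that they converge.

We first check that the limiting variances are positive. Jensen's inequality gives $\sigma_0^2\ge(1-q)^2$. In (25), the part of length zero is

$$\sum_i(D_{u,ii}-1)\left(2D_{v,ii}x_iy_i/\rho-x_i^2\right).$$

Its variance divided by $S$ is at least $2(\omega_u-1)+o_P(1)$. The part whose shape is a single u equals $\mathcal H_u/q$, and its variance is given by (27). By (26),

$$\omega_u-1+2(\beta_u+\chi_u)\ge(\tau_K-1)^{-1}+o(1).$$

So the two variances cannot both vanish, and $\Sigma_{22}>0$. Likewise $\Sigma_{33}>0$.

The interval for $\rho$ is now valid by Theorem 2.4 and the consistency of $\hat\sigma$.

Given the data, the simulated matrices satisfy Assumption 1, with noise matrices $\mathbf U$ and the permuted $\mathbf V$. Their correlation is $\hat\rho$, and their statistics (5) have the same limits as before. Apply Theorem 2.4 along a subsequence on which $\hat\rho$ converges almost surely. It shows that the conditional law of $Z^*$ tends to the same $\mathcal N(0,\Sigma)$. The quantiles $z_p^*$ are therefore consistent. ∎

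### C.3 Proofs of Theorems 3.1 and 3.2

For Theorem 3.1, read $x$ and $y$ as $S\times\ell$ matrices. The rank-one term in Lemma B.1 becomes $p_u(x^{\mathsf T}p_u)^{-1}p_u^{\mathsf T}$, and $\Lambda=x^{\mathsf T}p_u\oplus y^{\mathsf T}p_v$. The bounds on $\Delta_u,\Delta_v$ and the proof of Lemma B.2 are unchanged.

The leading terms in (19) and (20) become direct sums of $\ell$ blocks, one for each $\rho_j$. Rouché's theorem gives the count of eigenvalues.

If $\rho_j$ is simple, the other blocks of $\mathcal M$ are invertible near $\lambda=\rho_jt$. Eliminating them changes the $j$th block by $O_P(S^{-1})$. The coordinates of the null vector outside that block are $O_P(S^{-1/2})$. They change $f/\sqrt S$ and $g/\sqrt S$ by $O_P(S^{-1/2})$ in norm. Because the leading terms are block diagonal, they change $\langle f,g\rangle/S$, $\langle x^j,f\rangle/S$ and $\langle y^j,g\rangle/S$ by only $O_P(S^{-1})$. Sections B.4, C.1 and C.2 therefore apply to the $j$th signal.

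For Theorem 3.2, repeat the proof of (20) with $\psi$ in place of $y$. It gives

$$\langle\psi,g\rangle/S=\mathbb E\psi_1x_1/\hat\lambda+[\langle\psi,g_0\rangle]+o_P(S^{-1/2}).$$

Combine this with the expansion of $\hat\lambda\langle f,g\rangle/S$ in Step 1 of Section C.1. Up to $o_P(S^{-1/2})$, the estimation error is again a series of centered forms in path matrices. Steps 2 and 3 apply with $\mathbf z_i=(x_i,y_i,\psi_i)^{\mathsf T}$. ∎
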